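# Boundary conditions and likelihood inference in operator-based mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood inference is studied for noisy functional data whose correlated effect has an elliptic operator of order $2k$ as its precision, when the boundary condition is unknown. For $M$ samples observed at $N$ points of a $d$-dimensional domain, the $\chi^2$-test for the smoothing parameter is shown to be asymptotically valid under all true boundary conditions if and only if the working condition is of Neumann type, $d=1$ and $M=o(N^{1/(2k)})$. A working condition that constrains a derivative possessed by the process makes the estimate inconsistent. Conditioning on the observations in a thin boundary strip is proved to remove the boundary condition up to an exponentially small error and to restore efficient inference in every dimension. The results allow measurable coefficients and scattered designs.

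## 1. Introduction

This paper determines how a boundary condition affects likelihood inference in an operator-based mixed model, and shows how the inference can be done without one. The data are $M$ independent samples $y_1,\dots,y_M\in\mathbb R^N$ recorded at points $t_1,\dots,t_N$ of a bounded Lipschitz domain $\Omega\subset\mathbb R^d$. After elimination of the fixed effects the model is

$$
y_m=x_m+\varepsilon_m,\qquad x_m\sim\mathcal N_N(0,\sigma^2e^{s}R_B),\qquad \varepsilon_m\sim\mathcal N_N(0,\sigma^2\mathbb I),\tag{1}
$$

with $x_m$ and $\varepsilon_m$ independent. Here $e^{-s}$ is the smoothing parameter and $R_B=\{\mathcal G_B(t_n,t_{n'})\}$, where $\mathcal G_B$ is the Green's function of a differential operator $\mathscr L$ under a boundary condition $B$.

Markussen [12] developed this model for curves, and Rakêt and Markussen [14] extended it to spatial data. The same construction underlies the stochastic partial differential equation (SPDE) approach [11]. In applications $B$ is rarely known. For that situation Markussen recommends conditions of Neumann type. He also proposes $\chi^2$-tests for the variance parameters, noting that their asymptotic theory is incomplete. Our objective is to decide when these recommendations are valid and to replace them when they are not.

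Let $k>d/2$ be an integer and put $\nu=k-d/2$. Write $H^k=H^k(\Omega)$ for the Sobolev space with norm $\|\cdot\|_k$, and $H^k_0$ for the closure of $C_c^\infty(\Omega)$. The operator $\mathscr L$ is given by a form

$$
\mathcal E(f,g)=\sum_{|\alpha|,|\beta|\le k}\int_\Omega c_{\alpha\beta}\,\partial^\alpha f\,\partial^\beta g\,dt,\qquad c_{\alpha\beta}=c_{\beta\alpha}\in L^\infty(\Omega),\tag{2}
$$

with $\mathcal E(f,f)\ge c\|f\|_k^2$ on $H_0^k$. Elliptic sums of squares $\sum_l\mathscr K_l^\dagger\mathscr K_l$ are the main examples. A *boundary condition* $B$ is a Hilbert space $\mathcal H_B$, with $H_0^k\subset\mathcal H_B\subset H^k$, whose inner product satisfies

$$
\mathcal E_B(f,\phi)=\mathcal E(f,\phi),\qquad \mathcal E_B(f,f)\ge c\|f\|_k^2,\qquad f\in\mathcal H_B,\ \phi\in H_0^k,\tag{3}
$$

for some $c>0$. Its Green's function $\mathcal G_B$ is the reproducing kernel of $\mathcal H_B$.

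The *clamped* condition, written $B=0$, has $\mathcal H_B=H_0^k$. We call $B$ *free*, or of Neumann type, if $\mathcal H_B=H^k$. The natural boundary conditions of a form that is coercive on $H^k$ are free. So is the condition obtained by defining the field on a larger domain and restricting it to $\Omega$. In particular, the stationary Matérn field of smoothness $\nu$ is a free condition for $(\kappa^2-\Delta)^k$. The reflecting condition of [11], which takes the $k$th power of the Neumann realization of $\kappa^2-\Delta$, is not free when $k\ge2$, because it forces the normal derivative to vanish.

The results are expressed through

$$
h=N^{-1/(2k)},\qquad \delta=(h^d/M)^{1/2},\qquad \Xi=h^2/\delta^2=MN^{(d-2)/(2k)}.
$$

Here $h$ is the bandwidth of the predictor and $\delta$ is the order of the standard error of $\hat s$. When the true boundary condition is unknown, the error of $\hat s$ behaves as follows.

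| Working boundary condition | Error of $\hat s$ |
|---|---|
| Lowest constrained derivative of order $j<\nu$ | need not tend to zero |
| Lowest constrained derivative of order $j=\nu$ | $h\log(1/h)$ |
| Order $j>\nu$, or a free condition | $h+\delta$ |
| Any condition, after conditioning on a boundary strip | $\delta$, with the efficient constant |

No working condition avoids the term $h$, so the advice in [12] is optimal in rate. It nevertheless gives valid tests only if $\Xi\to0$, which never happens for $d\ge2$. For the standard planar SPDE model, with $k=d=2$, the reflecting condition falls in the second row. If it is fitted to one stationary Matérn field observed up to the boundary, then the coverage of likelihood ratio intervals tends to zero.

Earlier work on boundary conditions for such models has mainly concerned the covariance function. Khristenko et al. [10] bound its error on an enlarged domain, and Daon and Stadler [7] reduce the error by Robin conditions. Raket [13] parameterizes the boundary conditions of spline processes on an interval by the covariance of the end-point state. Definition (3) is the corresponding notion on a domain. Bolin and Kirchner [3] study equivalence of Gaussian measures under a change of coefficients. For a fixed regression function, the influence of the boundary on smoothing splines goes back to Rice and Rosenblatt [15].

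Section 2 collects the matrix formulae and reviews the available likelihood theory. Section 3 derives the operator estimates. Section 4 applies them to a misspecified boundary condition, and Section 5 treats the conditional likelihood. The limit theorems for estimators concern $s$, with $\sigma$ unknown. For the remaining coefficients of $\mathscr L$ the results concern tests of simple hypotheses.

## 2. Inference in the mixed-effects model

Suppose that the samples have covariates with unrestricted functional coefficients. Orthonormal error contrasts across the samples then follow (1), with $M$ equal to the residual degrees of freedom. Thus the likelihood below is a restricted likelihood. Sample-specific polynomial effects are discussed at the end of Section 4.

We let $N\to\infty$, and $M\ge1$ may depend on $N$. We assume that there is $r_N=o(h)$ with

$$
c N r^d\le\#\{n:|t_n-t|\le r\}\le CNr^d,\qquad t\in\overline\Omega,\quad r_N\le r\le1.\tag{4}
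$$

This holds for grids. It also holds almost surely for independent points with a density bounded above and below, since $r_N$ may then be a multiple of $(\log N/N)^{1/d}$. Constants $c,C>0$ do not depend on $M$ and $N$, and inequalities are asserted for large $N$. By rescaling we take the true parameters to be $s=0$ and $\sigma=1$. The true boundary condition is $B_*$ and the working condition is $B$.

A function is identified with its vector of values when it appears in a matrix formula or in $\langle f,g\rangle_N=\sum_nf(t_n)g(t_n)$. Let $\mathcal K_B$ be the orthogonal complement of $H_0^k$ in $\mathcal H_B$. By (3) it consists of the solutions of $\mathscr Lu=0$ in $\mathcal H_B$. Hence

$$
R_B=R_0+K_B,\qquad z^\top K_Bz=\sup\{\langle u,z\rangle_N^2:u\in\mathcal K_B,\ \mathcal E_B(u,u)\le1\}.\tag{5}
$$

If $F$ is free, then $\mathcal E_F$ is equivalent to the Sobolev inner product, and (5) gives

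$$
K_B\preceq CK_F.\tag{6}
$$

Free conditions always exist. Indeed, each $f\in H^k$ is uniquely $f_0+u$ with $f_0\in H_0^k$ and $\mathscr Lu=0$, and we may take $\mathcal E_F(f,f)=\mathcal E(f_0,f_0)+\|u\|_k^2$.

For the working condition define

$$
P_s=(\mathbb I+e^sR_B)^{-1},\qquad S_s=\mathbb I-P_s,\qquad W_s=S_sP_s=-\partial_sP_s,
$$

and omit the subscript when $s=0$. Put $Q(s)=\sum_my_m^\top P_sy_m$ and $T(s)=\sum_my_m^\top W_sy_m$. With $\sigma$ profiled out, the deviance and its derivative are

$$
D_B(s)=-M\log\det P_s+MN\log Q(s),\qquad D_B'(s)=M\operatorname{tr}S_s-\frac{MN\,T(s)}{Q(s)}.\tag{7}
$$

The estimate $\hat s_B$ minimizes $D_B$ over a fixed compact interval $\mathcal S$ with $0$ in its interior. The likelihood ratio statistic for the true value is $\mathrm{LR}_B=D_B(0)-D_B(\hat s_B)$. The Fisher information for $s$ in the working model, with $\sigma$ known, is $\mathcal I_B=\tfrac M2\operatorname{tr}S^2$.

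We use three standard identities for reproducing kernels. First,

$$
z^\top(\mathbb I+vR_B)^{-1}z=\min_{f\in\mathcal H_B}\{\|z-f\|_N^2+v^{-1}\mathcal E_B(f,f)\},\qquad v>0.\tag{8}
$$

Second, the minimizer $\hat z$ for $v=1$ satisfies

$$
\mathcal E_B(\hat z,g)=\langle z-\hat z,g\rangle_N=\langle Pz,g\rangle_N\quad(g\in\mathcal H_B),\qquad \mathcal E_B(\hat z,\hat z)=z^\top Wz.\tag{9}
$$

Third, the reproducing kernel $\mathcal G_{B,v}$ of $\mathcal E_B+v\langle\cdot,\cdot\rangle_N$ satisfies

$$
\{\mathcal G_{B,v}(t_n,t_{n'})\}=R_B(\mathbb I+vR_B)^{-1}.\tag{10}
$$

For correctly specified models with measurement noise, fixed-domain likelihood theory has been developed by Stein [17], Chen, Simpson and Ying [5] and Tang, Zhang and Banerjee [18], and recently in [8]. Closest in spirit to our negative results is the edge effect found by Guyon [9]. On a growing lattice, the bias of Whittle's approximation matches the standard error for $d=2$ and exceeds it for $d\ge3$. Dahlhaus and Künsch [6] remove that bias by tapering.

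The same comparison of surface and volume explains the quantity $\Xi$. In our setting, however, the domain is fixed and the error lies in the model. It is a random solution of $\mathscr Lu=0$, which extends over all of $\Omega$ and does not shrink with $N$. We know of no earlier result that gives its effect on the likelihood.

## 3. Operator estimates at the boundary

Let $\rho(t)$ be the distance from $t$ to $\partial\Omega$, and put $\Omega_r=\{t\in\Omega:\rho(t)\le r\}$. This strip has volume $O(r)$ and, for $r\ge r_N$, contains $O(Nr)$ design points. Let $\mathcal P$ denote the polynomials of degree less than $k$. We write $|f|_{i,V}$ and $\|f\|_{i,V}$ for the Sobolev seminorm and norm on $V$.

A *cell of size* $\ell$ is an open set $V\subset\Omega$ of diameter at most $C_0\ell$ that is star-shaped with respect to a ball $O\subset V$ of radius $\ell$. As $\Omega$ is Lipschitz, we can fix $C_0\ge6$ and $\ell_0\le1$ so that the following holds. For $t\in\overline\Omega$ and $\ell\le\ell_0$, the set $\{t'\in\Omega:|t'-t|<\ell\}$ lies in a cell of size $\ell$, called the cell at $t$.

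Put $[f]_V^2=\sum_{i=0}^k\ell^{2i-2k}|f|_{i,V}^2$. The Sobolev and Bramble–Hilbert inequalities [4, Section 4.3] state that on every cell

$$
\ell^{-\nu}\sup_V|f|\le C[f]_V,\qquad \min_{p\in\mathcal P}[f-p]_V\le C|f|_{k,V}.\tag{11}
$$

**Proposition 1.** *There is $C_1$ such that the following holds on each cell of size $\ell\in[C_1r_N,\ell_0]$.*

*(a) For $f\in H^k$,*

$$
[f]_V^2\le C\Big(|f|_{k,V}^2+(N\ell^{2k})^{-1}\sum_{t_n\in O}f(t_n)^2\Big).
$$

*(b) If $\Lambda$ is a linear functional with $|\Lambda f|\le C[f]_V$, then there is $\phi\in C_c^\infty(O)$ with*

$$
\|\phi\|_k\le C(N\ell^{2k})^{-1},\qquad |\langle f,\phi\rangle_N-\Lambda f|\le C|f|_{k,V},\quad f\in H^k.
$$

*Proof.* Let $\chi\in C_c^\infty(O)$ be a rescaled bump function with values in $[0,1]$, equal to one on the concentric ball of half the radius. Each $p\in\mathcal P$ satisfies $|p|\ge c\sup_O|p|$ on some ball of radius $c\ell$ on which $\chi=1$. Thus (4) gives

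$$
\langle p,\chi p\rangle_N\asymp N\ell^d\sup_Op^2\asymp N\ell^{2k}[p]_V^2.
$$

Part (a) follows by applying this to the polynomial in (11).

For (b), choose $q\in\mathcal P$ with $\langle p,\chi q\rangle_N=\Lambda p$ for all $p\in\mathcal P$, and put $\phi=\chi q$. Taking $p=q$ gives $\sup_O|q|\le CN^{-1}\ell^{-k-d/2}$. This bounds $\|\phi\|_k$ and gives $|\langle f,\phi\rangle_N|\le C[f]_V$. The difference of the two functionals vanishes on $\mathcal P$, so (11) applies. ∎

The next proposition says that noisy observations screen the interior from the boundary. The proof uses Widman's hole-filling argument [19]. Related estimates for noise-free observations are given in [16].

**Proposition 2.** *Let $v>0$ and $\ell=(Nv)^{-1/(2k)}\ge C_1r_N$. If $f\in H^k$ and $\mathcal E(f,\phi)+v\langle f,\phi\rangle_N=0$ for all $\phi\in H_0^k$, then*

$$
f(t)^2\le C\ell^{2\nu}e^{-c\rho(t)/\ell}\big(\|f\|_k^2+v\|f\|_N^2\big).\tag{12}
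$$

*For every $B$ the kernel $\mathcal G_{B,v}-\mathcal G_{0,v}$ is positive semidefinite, and*

$$
\mathcal G_{B,v}(t,t)\le C\ell^{2\nu},\qquad (\mathcal G_{B,v}-\mathcal G_{0,v})(t,t)\le C\ell^{2\nu}e^{-c\rho(t)/\ell}.\tag{13}
$$

*Proof.* For $\ell>\ell_0$ the bounds follow from the Sobolev embedding, so let $\ell\le\ell_0$. Define

$$
e(r)=\|f\|^2_{k,\{\rho>r\}}+v\sum_{\rho(t_n)>r}f(t_n)^2.
$$

For $r\ge0$ take a smooth $\chi$ that vanishes for $\rho\le r+(C_0+1)\ell$, equals one for $\rho\ge r+(C_0+2)\ell$, and satisfies $|\partial^\alpha\chi|\le C\ell^{-|\alpha|}$. Put $r'=r+(2C_0+2)\ell$. Testing the equation with $\chi^2f$ gives

$$
c\,e(r')\le\mathcal E(\chi f,\chi f)+v\|\chi f\|_N^2=\mathcal E(\chi f,\chi f)-\mathcal E(f,\chi^2f).
$$

The integrand on the right vanishes outside the shell where $\chi$ varies. On that shell it is bounded by $C\sum_{i\le k}\ell^{2i-2k}|\nabla^if|^2$. Cover the shell by cells of size $\ell$ with bounded overlap, all contained in $\{r<\rho\le r'\}$. Proposition 1(a) then gives $e(r')\le C(e(r)-e(r'))$.

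By iteration, $e(r)\le Ce^{-cr/\ell}e(0)$. Applying (11) and Proposition 1(a) on the cell at $t$ proves (12).

The value $\mathcal G_{B,v}(t,t)$ is the supremum of $f(t)^2$ over the unit ball of $\mathcal E_B+v\langle\cdot,\cdot\rangle_N$, so Proposition 1(a) gives the first bound in (13). The difference of the kernels reproduces the orthogonal complement of $H_0^k$ for this inner product. The functions in that complement satisfy (12). ∎

### 3.1. Trace computations

The expected score of the working model depends on the boundary conditions through $\operatorname{tr}W(K_{B_*}-K_B)$. We now find the orders of such traces.

**Proposition 3.** *For all boundary conditions $B$ and $B_*$ the following hold.*

*(a) $\operatorname{tr}S\asymp\operatorname{tr}S^2\asymp h^{-d}$, and hence $\mathcal I_B\asymp\delta^{-2}$.*

*(b) $\operatorname{tr}(PK_B)\le Ch^{1-d}$.*

*(c) For each fixed $\tau\ge1$, $\operatorname{tr}\big((\mathbb I+\tau R_B)^{-1}K_{B_*}\big)\le C\tau^{-1/(2k)}Nh$, where $C$ does not depend on $\tau$.*

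*Proof.* (a) By (10) and (13), $\operatorname{tr}S^2\le\operatorname{tr}S\le CNh^{2\nu}=Ch^{-d}$. Disjoint bump functions of radius $h$ span a subspace of $H_0^k$ of dimension at least $ch^{-d}$ on which $\|f\|_N^2\ge c\,\mathcal E(f,f)$. Hence $R_B$ has at least $ch^{-d}$ eigenvalues exceeding $c$, which gives the lower bound.

(b) If $d=1$, then $K_B$ has rank at most $2k$ and $K_B\preceq P^{-1}$. For $d\ge2$ we use concavity of $\log\det$ and the integral representation of the determinant from [12]:

$$
\operatorname{tr}(PK_B)\le\log\frac{\det(\mathbb I+R_B)}{\det(\mathbb I+R_0)}=\int_0^1\sum_n(\mathcal G_{B,v}-\mathcal G_{0,v})(t_n,t_n)\,dv.
$$

Since $\sum_ne^{-c\rho(t_n)/\ell}\le CN\ell$, (13) bounds the integrand by

$$
CN\ell^{2\nu+1}=Ch^{1-d}v^{-1+(d-1)/(2k)}.
$$

This is integrable at zero.

(c) As $R_B\succeq R_0$ and $K_{B_*}\preceq R_{B_*}$, it suffices to bound $\mathbb E\,x^\top(\mathbb I+\tau R_0)^{-1}x$ for a centered Gaussian field $x$ with covariance $\mathcal G_{B_*}$. Put $\ell=h\tau^{-1/(2k)}$. Let $f$ be the conditional mean of the field given its design values observed with noise of variance $1/\tau$. By (10) and (13),

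$$
\mathbb E\|x-f\|_N^2=\tau^{-1}\mathbb E\,\mathcal E_{B_*}(f,f)\le CN\ell^{2\nu},\qquad \mathbb Ef(t)^2\le C.
$$

Take a cutoff $\chi$ at scale $\ell$ that vanishes near $\partial\Omega$ and equals one outside $\Omega_\ell$. Proposition 1(a) gives

$$
\|x-\chi f\|_N^2+\tau^{-1}\|\chi f\|_k^2\le C\Big(\|x-f\|_N^2+\tau^{-1}\|f\|_k^2+\sum_{\rho(t_n)\le C\ell}f(t_n)^2\Big).
$$

The expectation is at most $CN(\ell^{2\nu}+\ell)\le CN\ell$, because $2\nu\ge1$. Now insert $\chi f$ in (8). ∎

For the next definitions let $\Omega$ be a smooth domain or a box, and let $\partial_{\mathbf n}^j$ be the $j$th normal derivative, $0\le j<k$. We say that $B$ *constrains order* $j$ if $\partial_{\mathbf n}^jf=0$ on a fixed nonempty open part of $\partial\Omega$ for all $f\in\mathcal H_B$. We say that $B$ has *index* $j$ if, in addition, $\mathcal H_B$ is closed in $H^k$ and contains every $f\in H^k$ with $\partial_{\mathbf n}^if=0$ on $\partial\Omega$ for $j\le i<k$.

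The clamped condition has index 0. The reflecting condition constrains order 1 when $k\ge2$, and it has index 1 when $k=2$. Define

$$
\omega_j=\begin{cases}h^{2j-2\nu},&j<\nu,\\ \log(1/h),&j=\nu,\\ 1,&j>\nu.\end{cases}
$$

**Proposition 4.** *Let $F$ be free.*

*(a) For every $B$, $\operatorname{tr}(WK_F)\ge ch^{1-d}$.*

*(b) If $B$ constrains order $j$, then $\operatorname{tr}(WK_F)\ge ch^{1-d}\omega_j$.*

*(c) If $d=1$ and $B$ is not free, then $\operatorname{tr}(WK_F)\ge ch^{-1}$.*

*Proof.* Suppose that $\phi_i\in C_c^\infty(U_i)$ for disjoint open sets $U_i\subset\Omega$, and that

$$
\|\phi_i\|_k\le C,\qquad |\langle f,\phi_i\rangle_N|\le C|f|_{k,U_i}\quad\text{for }f\in\mathcal H_B.\tag{14}
$$

By (9), $|\langle z,\phi_i\rangle_N|=|\mathcal E(\hat z,\phi_i)+\langle\hat z,\phi_i\rangle_N|\le C\|\hat z\|_{k,U_i}$. Summing the squares and using (3) and (9) gives $\sum_i\phi_i\phi_i^\top\preceq CW$. Therefore

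$$
\operatorname{tr}(WK_F)\ge c\sum_i\phi_i^\top K_F\phi_i.\tag{15}
$$

Let $\|\Lambda\|_F$ denote the norm of a functional on $\mathcal H_F$. If $\Lambda$ vanishes on $H_0^k$, this norm is attained on $\mathcal K_F$. For such $\Lambda$, (5) gives

$$
(\phi^\top K_F\phi)^{1/2}\ge\|\Lambda\|_F-\|\langle\cdot,\phi\rangle_N-\Lambda\|_F.\tag{16}
$$

It remains to choose the functionals.

(a) Let $d\ge2$. In a Lipschitz chart choose of the order of $h^{1-d}$ clusters of boundary points, separated by a large multiple of $h$. Each cluster consists of $\dim\mathcal P+1$ points $z_l$ at mutual distances between $h$ and $Ch$. There is a unit vector $(a_l)$ such that

$$
\Lambda f=h^{-\nu}\sum_la_lf(z_l)
$$

vanishes on $\mathcal P$. By (11), $|\Lambda f|\le C|f|_{k,U}$, where $U$ is the part of $\Omega$ within distance $Ch$ of the cluster. A bump of radius $h$ and height $h^\nu$, centered at the point with the largest $|a_l|$, shows that $\|\Lambda\|_F\ge c$.

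Apply Proposition 1(b) with $\ell=\eta h$ to each functional $\ell^{-\nu}f(z_l)$, and combine the results with weights $\eta^\nu a_l$. This gives $\phi\in C_c^\infty(U)$ with

$$
\|\phi\|_k\le C\eta^{\nu-2k},\qquad |\langle f,\phi\rangle_N-\Lambda f|\le C\eta^\nu|f|_{k,U}.
$$

For a small fixed $\eta$, (14) holds and the right side of (16) is at least $c$. Now use (15).

If $d=1$, then $\mathcal K_F$ has dimension $2k$ and contains some $u\notin\mathcal P$. Choose a fixed divided difference $\Lambda$ of order $k$ with $\Lambda u\ne0$. The same construction, with a small fixed $\ell$, gives one function $\phi$ that satisfies (14) and $|\langle u,\phi\rangle_N|\ge c$. Use (5) and (15).

(b) By (a) we may assume $j\le\nu$. Choose of the order of $h^{1-d}$ points $z$, separated by a large multiple of $h$, in a smooth piece of the constrained boundary. Let $\Lambda f$ be $h^{j-\nu}$ times the average of $\partial_{\mathbf n}^jf$ over $\{t\in\partial\Omega:|t-z|<h\}$.

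The scaled trace inequality gives $|\Lambda f|\le C[f]_V$ on the cell of size $2h$ at $z$. Proposition 1(b) provides $\phi$, and (14) holds because $\Lambda$ vanishes on $\mathcal H_B$. The last term in (16) is bounded, while $\omega_j\to\infty$. Thus it suffices to prove $\|\Lambda\|_F^2\ge c\omega_j$.

For $j<\nu$, test $\Lambda$ on $p(t)=(\mathbf n(z)\cdot(t-z))^j$. For $j=\nu$, test it on $f(t)=p(t)\log(|t-z|^2+h^2)$. In every nonzero term of a derivative of order $k$ the logarithm is differentiated, so $|\nabla^kf|\le C(|t-z|+h)^{-d/2}$. Hence $\|f\|_k^2\le C\log(1/h)$, whereas $|\Lambda f|\ge c\log(1/h)$.

(c) Some nontrivial linear combination of end-point derivatives of order less than $k$ vanishes on $\mathcal H_B$. Let $j$ be its highest order, and let $\Lambda$ be this combination multiplied by $h^{j-\nu}$. Apply Proposition 1(b) with $\ell=h$ to the part of $\Lambda$ at each end-point, and add the two functions. The sum satisfies (14), and $\|\Lambda\|_F^2\ge ch^{2j-2\nu}\ge ch^{-1}$. Conclude as in (b). ∎

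**Proposition 5.** *If $B$ has index $j$, then $\operatorname{tr}(PK_{B_*})\le Ch^{1-d}\omega_j$ for every $B_*$.*

*Proof.* Put $\Sigma(f)=\sum_{i=j}^kh^{2i-2k}\|f\|^2_{i,\Omega_h}$. We first show that for each $f\in H^k$ there is $g\in\mathcal H_B$ with

$$
\|f-g\|_N^2+\|f-g\|_k^2\le C\,\Sigma(f).\tag{17}
$$

On a smooth domain use normal coordinates $(z,r)\in\partial\Omega\times(0,h)$. Let $\pi$ be the $L^2(0,h)$-projection, in the variable $r$, onto polynomials of degree less than $j$. Put $g=f-\chi(r/h)(f-\pi f)$, where $\chi$ equals one near 0 and vanishes on $[1/2,\infty)$. Near the boundary $g=\pi f$, so $g\in\mathcal H_B$.

Let $\partial^\beta$ be a tangential derivative, let $a+|\beta|\le k$, and put $m=\max(a,j-|\beta|)$. Then $j\le m+|\beta|\le k$, and the one-dimensional Bramble–Hilbert inequality gives

$$
\|\partial_r^a\partial^\beta(f-\pi f)\|_{0,\Omega_h}\le Ch^{m-a}\|\partial_r^m\partial^\beta f\|_{0,\Omega_h}.
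$$

Thus $[f-g]_\Omega^2\le C\Sigma(f)$ with $\ell=h$, and (17) follows from (4) and (11). On a box we treat the faces one at a time. Each step increases $\Sigma$ by at most a constant factor and preserves the polynomial dependence already obtained near the other faces.

By (6) we may assume that $B_*=F$ is free. Let $b\sim\mathcal N(0,K_F)$, and let $f$ be the minimizer in (8) for the condition $F$, with $z=b$ and $v=1$. Proposition 3(b) gives

$$
\mathbb E\big(\|b-f\|_N^2+\|f\|_k^2\big)\le Ch^{1-d}.\tag{18}
$$

Write $P_F=(\mathbb I+R_F)^{-1}$. If a functional $\Lambda$ is represented by $u\in\mathcal H_F$, then (8) and (9) give

$$
\mathbb E(\Lambda f)^2=u^\top P_FK_FP_Fu\le u^\top P_Fu\le\|\Lambda\|_F^2.\tag{19}
$$

Extend $f$ to $H^k(\mathbb R^d)$ by a bounded linear operator, and split its Fourier transform at $|\xi|=1/h$. By (18), the high-frequency part contributes at most $Ch^{1-d}$ to $\mathbb E\Sigma(f)$. By (19), each derivative of order at most $i$ of the low-frequency part has pointwise variance at most

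$$
C\int_{|\xi|\le1/h}(1+|\xi|)^{2i-2k}\,d\xi\le Ch^{2\nu-2i}\omega_i.
$$

Integration over $\Omega_h$ gives $\mathbb E\Sigma(f)\le Ch^{1-d}\omega_j$. Finally, $\mathcal E_B(g,g)\le C\|g\|_k^2$ because $\mathcal H_B$ is closed. Insert $g$ in (8) and use (17) and (18). ∎

## 4. Inference with a working boundary condition

By (5) we may write $y_m=y_m^0+b_m$ with independent terms $y_m^0\sim\mathcal N(0,\mathbb I+R_0)$ and $b_m\sim\mathcal N(0,K_{B_*})$. Note that $\mathbb I+R_0=P^{-1}-K_B$.

**Proposition 6.** *Put $\gamma=h^d\operatorname{tr}P(K_B+K_{B_*})$, or $\gamma=0$ if $B=B_*$. Suppose that $\gamma\to0$, and let $\zeta=T(0)-M\operatorname{tr}S$. Uniformly in $s\in\mathcal S$,*

$$
D_B'(s)=M(1-e^{-s})\operatorname{tr}S_s^2-\zeta+\delta^{-2}(|s|+\delta+\gamma)\,o_P(1).\tag{20}
$$

*Moreover, $\hat s_B=O_P(\delta+\gamma)$. If $\gamma=O(\delta)$, then*

$$
\hat s_B=\frac{\zeta}{2\mathcal I_B}+o_P(\delta),\qquad \mathrm{LR}_B=\frac{\zeta^2}{4\mathcal I_B}+o_P(1).\tag{21}
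$$

*Proof.* Let $X$ be a function of $R_B$ with $|X|\preceq CP$, and expand $\sum_my_m^\top Xy_m$.

- The part quadratic in $y^0$ has mean $M\operatorname{tr}X(P^{-1}-K_B)$ and variance at most $2M\|XP^{-1}\|_{\rm HS}^2$.
- The mixed part has second moment at most $CM\operatorname{tr}(PK_{B_*})$.
- The part quadratic in $b$ has absolute mean at most $CM\operatorname{tr}(PK_{B_*})$.

Consequently

$$
\mathbb E\Big|\sum_my_m^\top Xy_m-M\operatorname{tr}(XP^{-1})\Big|\le C\big(1+\sqrt M\,\|XP^{-1}\|_{\rm HS}+\delta^{-2}\gamma\big).\tag{22}
$$

If $B=B_*$, this holds directly with $\gamma=0$.

Put $\zeta(s)=T(s)-M\operatorname{tr}(W_sP^{-1})$, so that $\zeta(0)=\zeta$. Since $|\partial_s^iW_s|\preceq CW$ for $i\le2$, (22) gives $\mathbb E|\zeta^{(i)}(s)|\le C\delta^{-2}(\delta+\gamma)$. Integrating $\zeta''$ shows that $\sup|\zeta'|=o_P(\delta^{-2})$, and hence $\sup T=O_P(\delta^{-2})$.

Next apply (22) with $X=P$, and use $Q'=-T$ and $\delta^{-2}=MNh^{2\nu}$. This gives

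$$
Q(s)/(MN)=1+O_P\big(h^\nu\delta+h^{2\nu}(\gamma+|s|)\big).
$$

Now (20) follows from (7) and the identity $\operatorname{tr}S_s-\operatorname{tr}(W_sP^{-1})=(1-e^{-s})\operatorname{tr}S_s^2$.

The integral from 0 to $s$ of the first term in (20) is at least $cs^2/\delta^2$ on $\mathcal S$. It equals $\mathcal I_Bs^2(1+O(s))$ near zero. The remaining claims follow by integrating (20) and minimizing. ∎

**Theorem 1.** *(a) If $B=B_*$, then $\mathcal I_B^{1/2}\hat s_B\Rightarrow\mathcal N(0,1)$ and $\mathrm{LR}_B\Rightarrow\chi_1^2$, with no restriction on $M$.*

*(b) If $B$ is free and $B_*$ is arbitrary, then $\hat s_B=O_P(h+\delta)$. If also $\Xi=O(1)$, then*

$$
\mathcal I_B^{1/2}\hat s_B-\mu\Rightarrow\mathcal N(0,1),\qquad \mathrm{LR}_B=\mathcal I_B\hat s_B^2+o_P(1),\qquad \mu=\frac{M\operatorname{tr}W(R_{B_*}-R_B)}{2\,\mathcal I_B^{1/2}}.
$$

*Here $|\mu|\le C\,\Xi^{1/2}$, and $\mu\le-c\,\Xi^{1/2}$ when $B_*$ is clamped.*

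*Proof.* In case (b), (6) and Proposition 3(b) give $\gamma\le Ch$. Thus Proposition 6 applies in both cases.

The variable $T(0)$ is a weighted sum of independent $\chi_1^2$-variables. The weights, each repeated $M$ times, are the eigenvalues of

$$
S+W^{1/2}(K_{B_*}-K_B)W^{1/2}.
$$

The second matrix has bounded operator norm and trace norm $O(h^{1-d})$. Its squared Hilbert–Schmidt norm is therefore $o(\operatorname{tr}S^2)$. Hence the weights are bounded and $\operatorname{Var}\zeta\sim4\mathcal I_B\to\infty$. Lyapunov's theorem and (21) give the limits. The bounds on $\mu$ follow from Propositions 3 and 4(a). ∎

The lower bounds must also cover cases where no quadratic expansion is available. They rest on a deterministic property of (7). Define

$$
\theta_B=\frac{\operatorname{tr}(WK_B)}{\operatorname{tr}S}\le Ch,\qquad \theta_*=\frac{\sum_mb_m^\top Wb_m}{M\operatorname{tr}S}.
$$

As a nonnegative Gaussian quadratic form, $\theta_*$ satisfies $\mathbb Ee^{-u\theta_*}\le(1+2u\mathbb E\theta_*)^{-1/2}$. If $\mathbb E\theta_*>0$, Markov's inequality gives

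$$
\mathbb P(\theta_*\le\eta\,\mathbb E\theta_*)\le(e\eta)^{1/2},\qquad\eta>0.\tag{23}
$$

**Proposition 7.** *For all $B$ and $B_*$, with probability tending to one,*

$$
|\hat s_B|\ge c\psi,\qquad \mathrm{LR}_B\ge c\psi^2/\delta^2,
$$

*where*

$$
\psi=\min\big\{1,\ |\theta_*-\theta_B+\delta Z+(h+\delta+\theta_*)\,o_P(1)|\big\},\qquad \mathbb EZ^2\le C.
$$

*The constants $c$ and $C$ do not depend on $B_*$.*

*Proof.* Write $D_B'(s)=M\operatorname{tr}S_s\,(1-\Psi(s))$, where $\Psi=NT/(Q\operatorname{tr}S_s)$. The logarithms of $T$, $Q$ and $\operatorname{tr}S_s$ have derivatives bounded by one, so $\log\Psi$ is 3-Lipschitz.

Put $\psi_0=\min\{1,|\Psi(0)-1|\}$. For $|s|\le c\psi_0$, the derivative $D_B'$ has constant sign and modulus at least $c\psi_0/\delta^2$. Thus both inequalities hold with $\psi_0$ in place of $\psi$.

Expand $T(0)$ as in the proof of Proposition 6. Given $b$, the mixed part has variance at most $4\sum_mb_m^\top Wb_m$. Therefore

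$$
\frac{T(0)}{M\operatorname{tr}S}=1-\theta_B+\delta Z+\theta_*+O_P(\delta\theta_*^{1/2}),
$$

where $Z$ depends only on $y^0$ and has bounded second moment. The last term is $(\delta+\theta_*)o_P(1)$. With $Q_b=\sum_mb_m^\top Pb_m$, the same argument gives

$$
Q(0)=MN+O(Mh^{1-d})+O_P\big((MN)^{1/2}+Q_b\big).
$$

For $\tau\ge1$ we have $P\preceq\tau W+(\mathbb I+\tau R_B)^{-1}$, as can be checked on each eigenvalue. By Proposition 3(c), $Q_b/(MN)$ is at most $C\tau h^{2\nu}\theta_*$ plus a nonnegative variable of mean at most $C\tau^{-1/(2k)}h$. As $\tau$ is arbitrary,

$$
Q(0)/(MN)=1+(h+\delta+\theta_*)\,o_P(1).
$$

It follows that

$$
\Psi(0)-1=\frac{\theta_*-\theta_B+\delta Z+(h+\delta+\theta_*)o_P(1)}{1+(1+\theta_*)o_P(1)}.
$$

Considering $\theta_*\le3$ and $\theta_*>3$ separately gives $\psi_0\ge\psi/2$ with probability tending to one. ∎

**Theorem 2.** *Let $B$ be any boundary condition.*

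*(a) Suppose that $\Xi\to\infty$. For every free $F$ and every positive sequence $a_N\to0$,*

$$
\max_{B_*\in\{0,F\}}\mathbb P_{B_*}\big(|\hat s_B|\ge a_Nh,\ \mathrm{LR}_B\ge a_N\Xi\big)\to1.
$$

*(b) Suppose that $\liminf\Xi>0$, as is always the case for $d\ge2$. For every critical value $q$,*

$$
\sup_{B_*}\ \liminf_{N\to\infty}\mathbb P_{B_*}(\mathrm{LR}_B>q)=1.
$$

*Proof.* (a) Here $\delta=o(h)$. It suffices to consider subsequences along which $\theta_B/h$ converges. If the limit is positive, take $B_*=0$. Then $\theta_*=0$, and $\psi\ge ch$ with probability tending to one. If the limit is zero, take $B_*=F$. Proposition 4(a) gives $\mathbb E\theta_*\ge ch$, so (23) gives $h/\psi=O_P(1)$. In both cases Proposition 7 applies.

(b) Here $\delta\le Ch$. Let $F$ be free, and let $B_*$ be the free condition with Green's function $\mathcal G_0+\tau(\mathcal G_F-\mathcal G_0)$. Then $\mathbb E\theta_*\ge c\tau h$. Outside an event of probability $C\tau^{-1/4}$ we have $\theta_*\ge\tau^{1/2}h$ and $|Z|\le\tau^{1/4}$. For large $\tau$, Proposition 7 therefore gives $\mathrm{LR}_B\ge c\tau$ with asymptotic probability at least $1-C\tau^{-1/4}$. Let $\tau\to\infty$. ∎

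**Theorem 3.** *Let $B_*$ be free and let $B$ have index $j$.*

*(a) If $j<\nu$, then $1/|\hat s_B|=O_P(1)$, so the estimate is inconsistent. The same holds if $B$ merely constrains an order $j<\nu$, or if $d=1$ and $B$ is any condition that is not free.*

*(b) If $j=\nu$, then $|\hat s_B|/(h\log(1/h))$ and its reciprocal are both $O_P(1)$.*

*(c) If $j>\nu$, then $\hat s_B=O_P(h)$.*

*In cases (a) and (b), $\mathrm{LR}_B\to\infty$ in probability, even for $M=1$.*

*Proof.* In case (a), $2(\nu-j)$ is a positive integer, so $h\omega_j\ge1$. Proposition 4(b) or (c) gives $\mathbb E\theta_*\ge c$. By (23), $1/\psi=O_P(1)$.

In cases (b) and (c) we have $d\ge2$, because $\nu\le j\le k-1$. Hence $\delta\le h$. Propositions 3(b) and 5 give $\gamma\le Ch\omega_j$, and Proposition 6 gives the upper bounds. In case (b), Proposition 4(b) also gives $\mathbb E\theta_*\ge ch\log(1/h)$, which dominates $\theta_B$ and $\delta$. Thus $h\log(1/h)/\psi=O_P(1)$. The lower bounds now follow from Proposition 7. ∎

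**Corollary 1.** *The convergence $\mathrm{LR}_B\Rightarrow\chi_1^2$ holds under every true boundary condition if and only if $B$ is free, $d=1$ and $M=o(N^{1/(2k)})$.*

*Proof.* The last two requirements together say that $\Xi\to0$. Sufficiency is Theorem 1(b). If $\Xi\not\to0$, apply Theorem 2(b) along a subsequence. If $\Xi\to0$ and $B$ is not free, apply Theorem 3(a). ∎

*Remark.* Improper Neumann conditions, as used in [12], give each sample its own fixed effect in a space $\mathcal P_0\subset\mathcal P\cap\mathcal H_B$. The restricted likelihood then compresses all matrices to the orthogonal complement of $\mathcal P_0$. The results of this section persist, for the following reasons.

The minimum in (8) is now also taken over the fixed effect, so the upper bounds in Propositions 3(b), 3(c) and 5 remain valid. Proposition 3(a) follows by interlacing. The functions in (14) annihilate $\mathcal P_0$, so the proof of (15) is unchanged. The proofs above use only these trace bounds and the relations between covariance matrices in (5) and (6), which survive compression.

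*Example.* Let $\mathscr L=-\partial_t^2$ on $(0,1)$ and $t_n=(2n-1)/(2N)$. Take a Brownian motion with a free level as the working model, and let the truth be a Brownian bridge. On the contrasts, $R_B$ has the discrete cosine eigenvectors and the eigenvalues

$$
r_i=\big(4N\sin^2(\pi i/(2N))\big)^{-1},\qquad 1\le i<N.
$$

Hence $\operatorname{tr}S^2\sim\sqrt N/4$. Moreover, $R_B-R_{B_*}=uu^\top$ on the contrasts, where $u(t)=t$. The coordinates of $u$ satisfy $\sum_iu_i^2/r_i\le1$, and $u_i^2/r_i\to8/(\pi i)^2$ for odd $i$. These limits sum to one, so $u^\top Wu\to1$.

Theorem 1 now gives the noncentrality $\mu^2\sim2M/\sqrt N$. If $M/\sqrt N\to2$, which is the ratio for 40 curves of length 400, a nominal 5% test rejects the true value with limiting probability about 0.52.

## 5. Inference without boundary conditions

Split the data into the edge observations $y^{\rm ed}$, taken in the strip $\Omega_w$, and the interior observations $y^{\rm in}$. We base the inference on

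$$
\log p_B(y^{\rm in}\mid y^{\rm ed})=\log p_B(y)-\log p_B(y^{\rm ed}).
$$

This requires two ordinary likelihood evaluations, with any convenient $B$. Conditioning on part of the data is classical for lattice Markov fields [1]. The noisy observations in (1) are not Markov, so no strip separates the interior from the boundary exactly. The next theorem shows that a strip slightly wider than $h$ does so to high accuracy.

**Theorem 4.** *For any boundary conditions $B$ and $B'$, all $s\in\mathcal S$, $\sigma>0$ and $w>0$, and all data,*

$$
\big|\log p_B(y^{\rm in}\mid y^{\rm ed})-\log p_{B'}(y^{\rm in}\mid y^{\rm ed})\big|\le CN^3e^{-cw/h}\Big(M+\sigma^{-2}\sum_m\|y_m\|_N^2\Big).
$$

*The constants depend on $\mathscr L$, $B$ and $B'$ only through bounds on the coefficients and the constants in (3).*

*Consequently, a test of a simple hypothesis on $(\mathscr L,\sigma)$ that has conditional level $a$ under $B$ has level at most $a+CM^{1/2}N^2e^{-cw/(2h)}$ under $B'$.*

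*Proof.* Let $J$ be the set of interior indices. For one sample, minus twice the conditional log density is

$$
|J|\log(2\pi\sigma^2)-\log\det(P_s)_{JJ}+\sigma^{-2}(P_sy_m)_J^\top\big((P_s)_{JJ}\big)^{-1}(P_sy_m)_J.\tag{24}
$$

It involves only the rows of $P_s$ indexed by $J$. By (10), $P_s=\mathbb I-v\{\mathcal G_{B,v}(t_n,t_{n'})\}$ with $v=e^s$. By (13) and the Cauchy–Schwarz inequality, each entry of these rows differs by at most $Ce^{-cw/h}$ from its clamped counterpart.

The rows for $B$ and $B'$ thus differ by at most $CNe^{-cw/h}$ in operator norm. Also $\|P_s\|\le1$ and $\|((P_s)_{JJ})^{-1}\|\le CN$. Hence the determinant term in (24) changes by at most $CN^3e^{-cw/h}$. The quadratic term changes by at most the same quantity times $\sigma^{-2}\|y_m\|_N^2$.

Taking expectations bounds the Kullback–Leibler divergence between $p_{B'}(y)$ and $p_{B'}(y^{\rm ed})\,p_B(y^{\rm in}\mid y^{\rm ed})$ by $CMN^4e^{-cw/h}$. Pinsker's inequality gives the last claim. ∎

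From now on let

$$
w\to0,\qquad \frac{w}{h\log(MN)}\to\infty.\tag{25}
$$

Such widths exist whenever $\log M=o(N^{1/(2k)})$. Let $D_B^{\rm c}$, $\hat s_B^{\rm c}$ and $\mathrm{LR}_B^{\rm c}$ be the profile deviance, estimate and test statistic of the conditional likelihood. They turn out to be asymptotically as good as those of a statistician who knows the true boundary condition and uses all the data.

**Theorem 5.** *Under (25), for every working condition $B$, every true condition $B_*$ and every dimension,*

$$
\hat s_B^{\rm c}=\hat s_{B_*}+o_P(\delta),\qquad \mathrm{LR}_B^{\rm c}=\mathrm{LR}_{B_*}+o_P(1).
$$

*In particular, $\mathcal I_{B_*}^{1/2}\hat s_B^{\rm c}\Rightarrow\mathcal N(0,1)$ and $\mathrm{LR}_B^{\rm c}\Rightarrow\chi_1^2$.*

*Proof.* First let $B=B_*$, and mark quantities computed from the edge observations by "ed".

Each edge point $t$ lies in a cell of size $h$ whose ball $O$ is contained in $\Omega_w$. If $\rho(t)\le w-C_0h$, use the cell at $t$. Otherwise use the ball of radius $3h$ around $t$, and center $O$ at distance $2h$ from $t$ in the direction of a nearest boundary point. As in the proof of (13), Proposition 1(a) bounds each diagonal entry of $S^{\rm ed}$ by $Ch^{2\nu}$. There are $O(Nw)$ edge points, so

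$$
\operatorname{tr}S^{\rm ed}\le Cwh^{-d}.\tag{26}
$$

The derivative of the conditional deviance is

$$
M(\operatorname{tr}S_s-\operatorname{tr}S_s^{\rm ed})-\frac{T(s)-T^{\rm ed}(s)}{\hat\sigma_{\rm c}^2(s)},\qquad \hat\sigma_{\rm c}^2(s)=\frac{Q(s)-Q^{\rm ed}(s)}{M|J|}.
$$

Apply the proof of Proposition 6, with $\gamma=0$, to the full data and to the edge data. By (26), the edge data contribute $O(w|s|\delta^{-2})$ to the first term of (20). Also $\zeta^{\rm ed}=o_P(\delta^{-1})$ and $\sup|(\zeta^{\rm ed})'|=o_P(\delta^{-2})$. Finally, $M|J|\hat\sigma_{\rm c}^2(0)$ is a $\chi^2$-variable with $M|J|\sim MN$ degrees of freedom, so

$$
\hat\sigma_{\rm c}^2(s)=1+O_P(h^\nu\delta+h^{2\nu}|s|).
$$

Thus $D^{\rm c}_{B_*}$ satisfies (20) with $\gamma=0$ and with the same $\zeta$ as $D_{B_*}$.

For general $B$, the separate bounds on the two terms of (24), together with (25), give $\sup_{\mathcal S}|D_B^{\rm c}-D_{B_*}^{\rm c}|=o_P(1)$. Such a perturbation does not affect the derivation of (21). Hence (21), with $\mathcal I_{B_*}$ and the same $\zeta$, holds for both procedures. Theorem 1(a) gives the limits. ∎

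The last theorem extends the optimality to the coefficients of $\mathscr L$. Leading coefficients can be perturbed at the scale $\delta$. Coefficients of sufficiently low order can only be learned from replicates, at the scale $M^{-1/2}$. For $d\le3$ these include the Matérn range.

**Theorem 6.** *Assume (25), and consider alternatives*

$$
\widetilde{\mathcal E}=\mathcal E+\delta\,\mathcal E_1+\eta\,\mathcal E_2,\qquad \tilde\sigma=1+O\big((MN)^{-1/2}\big),\qquad \eta\to0,\quad\eta=O(M^{-1/2}).
$$

*Here $\mathcal E_1$ and $\mathcal E_2$ are symmetric forms as in (2), not necessarily positive, which may depend on $N$. Suppose that the coefficients of $\mathcal E_1$ are uniformly bounded. Suppose that those of $\mathcal E_2$ converge in $L^\infty$ and vanish for $|\alpha|+|\beta|\ge2k-d/2$.*

*Then for every $B_*$ there are boundary conditions $\widetilde B$ for $\widetilde{\mathcal E}$ with the following property. The full log likelihood ratio of $(\widetilde{\mathcal E},\widetilde B,\tilde\sigma)$ against $(\mathcal E,B_*,1)$ differs from the conditional log likelihood ratio by $o_P(1)$, under both hypotheses.*

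*Proof.* Work in $\mathcal H_{B_*}$, and let $\Pi$ be the orthogonal projection onto $\mathcal K_{B_*}$. Let $X_i$ be the operator that represents $\mathcal E_i(f,g)-\mathcal E_i(\Pi f,\Pi g)$. Define $\widetilde B$ by the inner product associated with $\mathbb I+\delta X_1+\eta X_2$. As $\Pi$ vanishes on $H_0^k$, this satisfies (3) for $\widetilde{\mathcal E}$.

The singular values of $\partial^\alpha:H^k\to L^2$ are $O(i^{-(k-|\alpha|)/d})$. Each term of $\mathcal E_2$ therefore has singular values $O(i^{-(2k-|\alpha|-|\beta|)/d})$, which are square summable. Thus $X_2$ converges in Hilbert–Schmidt norm, and $\Pi X_2\Pi=0$. We have

$$
(\mathbb I+\delta X_1+\eta X_2)^{-1}-\mathbb I=Y_1-\eta X_2+Y_2,\qquad \|Y_1\|\le C\delta,\quad\|Y_2\|_{\rm HS}\le C\eta^2.
$$

Let $A$ map $f$ to its edge values multiplied by $(\mathbb I+R_{B_*}^{\rm ed})^{-1/2}$. Then $AA^*=S^{\rm ed}$, so $\|A\|\le1$. Apart from the factor $\tilde\sigma^2$, the standardized covariance of one edge sample under the alternative is

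$$
\mathbb I+A(Y_1-\eta X_2+Y_2)A^*.
$$

By (26), $\|AY_1A^*\|_{\rm HS}\le C(w/M)^{1/2}$. The change in $\sigma$ contributes the same order, because there are $O(Nw)$ edge points.

Let $\Pi_w$ project onto the orthogonal complement of the functions that vanish on $\Omega_w$. Then $A=A\Pi_w$. These functions lie in $H_0^k$, and their union over $w$ is dense in $H_0^k$. Hence $\Pi_w\to\Pi$ strongly, and

$$
\|AX_2A^*\|_{\rm HS}\le\|\Pi_wX_2\Pi_w\|_{\rm HS}\to0.
$$

The standardized edge covariance thus differs from the identity by $o(M^{-1/2})$ in Hilbert–Schmidt norm. It follows that the Kullback–Leibler divergence between the two laws of $y^{\rm ed}$ tends to zero. Their log likelihood ratio then tends to zero in probability under both laws, and this ratio is the difference in the statement. ∎

By Theorem 4, the conditional ratio may be computed with any working conditions for which the constant in (3) is uniform. A test that is valid for all boundary conditions cannot be more powerful against $(\widetilde{\mathcal E},\widetilde B,\tilde\sigma)$ than the Neyman–Pearson test for the pair in Theorem 6. The conditional likelihood reproduces the statistic of that test without knowledge of either boundary condition.

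*Remark.* The boundary effect need not be Gaussian. If $u\in H^k$ and $\mathscr Lu=0$, then (9) shows that $u-\hat u$ satisfies the equation in Proposition 2, and the same holds for each $s\in\mathcal S$. Hence

$$
|(P_su)_n|\le CN^{1/2}e^{-cw/h}\|u\|_k,\qquad n\in J.
$$

By (24), adding such functions to the samples changes $D_B^{\rm c}$ by $o_P(1)$, provided their norms are bounded by a power of $MN$. They may be dependent across samples and may depend on the data. The limit laws in Theorem 5 are unchanged. In this sense the conditional likelihood is a restricted likelihood that eliminates the whole null space of $\mathscr L$.
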